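# Argmin-Theorems for integrated Lévy processes and the split points of best step function approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems with rate $n$ for least squares step functions assume that the regression function jumps at every split point of its best $L_2$-approximation. We decide when this is true if the design is uniform and the regression function is the path of a Lévy process with a Gaussian part or an infinite Lévy measure. For each fixed number of splits, it is true almost surely if and only if the process creeps neither upwards nor downwards. Under independent centered errors with finite positive variance, split points at jumps are estimated with error $O_{\mathbb P}(1/n)$. For all other split points we find the exact order of the error under the joint law of path and sample. It is explicit in the Lévy triplet and lies between $n^{-1/2}$ and $n^{-1/3}$. The proofs rest on a dichotomy for the minimizing points of an arbitrary integrated Lévy process.

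## 1. Introduction

Let $Y=m(X)+\epsilon$, where $X$ is uniform on $[0,1]$ and $\epsilon$ is a centered error. Fix $k\in\mathbb N$. For $0=t_0\le t_1\le\dots\le t_k\le t_{k+1}=1$ and $a\in\mathbb R^{k+1}$, let $g_{(t,a)}$ be the step function with value $a_i$ on $(t_{i-1},t_i]$. Given observations $(X_i,Y_i)$, let $(\tau,\alpha)$ and $(\tau_n,\alpha_n)$ minimize, respectively,

$$S(t,a)=\int_0^1(m-g_{(t,a)})^2dx,\qquad S_n(t,a)=\frac1n\sum_{i=1}^n\big(Y_i-g_{(t,a)}(X_i)\big)^2.\tag{1}$$

How fast does $\tau_n$ approach $\tau$? There are two classical answers.

For smooth $m$ and one split, Bühlmann and Yu (2002) [3] and Banerjee and McKeague (2007) [1] obtain the cube root asymptotics of Kim and Pollard (1990) [9]. If $m$ jumps at $\tau$, the error is $O_{\mathbb P}(1/n)$ and the limit process is compound Poisson, see Lan et al. (2009) [11] or Seijo and Sen (2011) [16]. Song et al. (2016) [19] connect the two cases through smooth functions that approach a step function as $n$ grows. Inference and model selection for step function fits are studied by Grønneberg et al. (2026) [8].

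Our starting point is Ferger and Rosar (2025) [7]. Their Theorem 3 contains the following statement. Suppose that $(Z_n^{(1)},\dots,Z_n^{(k)},W_n)$ converges in distribution to $(Z^{(1)},\dots,Z^{(k)},W)$ in $D(\mathbb R)^k\times\mathbb R^{k+1}$, and that the $\xi_{n,j}$ are stochastically bounded minimizing points of $Z_n^{(j)}$. Then

$$\limsup_n\mathbb P(\xi_{n,j}\in F_j\ \forall j,\ W_n\in B)\le\mathbb P(A(Z^{(j)})\cap F_j\ne\emptyset\ \forall j,\ W\in B),\tag{2}$$

$$\liminf_n\mathbb P(\xi_{n,j}\in G_j\ \forall j,\ W_n\in B)\ge\mathbb P(A(Z^{(j)})\subseteq G_j\ \forall j,\ W\in B)\tag{3}$$

for closed $F_j$, open $G_j$ and $W$-continuity sets $B$. Here $A(f)$ is the set of points at which a one-sided limit of $f$ equals $\inf f$. They apply this to $n(\tau_n-\tau)$ and $\sqrt n(\alpha_n-\alpha)$ for a nonparametric $m$. To do so, they assume that the best approximation is unique and that $m$ has an isolated discontinuity at every $\tau_j$.

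In all these results the behaviour of $m$ at $\tau$ is a hypothesis. But $\tau$ is the outcome of a global optimization, and $m$ has only countably many jumps. Does a typical càdlàg function put its best splits there? We answer this question for Lévy processes, the basic model for random functions with jumps on all scales, see Unser and Tafti (2014) [20].

An upward step at $\tau_j$ is a local minimizing point of

$$I_c(t)=\int_0^t(m(s)-c)\,ds\tag{4}$$

at the level $c=(\alpha_j+\alpha_{j+1})/2$. The minimizing points of (4) are also central to Burgers turbulence. Sinai (1992) [18] studies them for Brownian motion. Bertoin (1998) [2] describes their law when $m$ has no positive jumps, in which case they are necessarily continuity points of $m$. For stable processes with positive jumps, Simon (2008) [17] investigates the dimension of the set they form, and Profeta and Simon (2015) [14] compute the relevant persistence exponent. We know of no result for general Lévy processes that says whether these points are jumps.

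In this paper we show that the answer is governed by creeping. Recall that $m$ *creeps upwards* if, for some $x>0$, it has the value $x$ with positive probability at the time $\inf\{t:m(t)>x\}$. It *creeps downwards* if $-m$ creeps upwards. Theorem 5 says, for every Lévy process:

> *The levels $c$ at which $I_c$ has a local minimum at a continuity point of $m$ almost surely form a Lebesgue null set if and only if $m$ does not creep upwards.*

To state the rates, let $\sigma^2$ be the Gaussian coefficient and $\Pi$ the Lévy measure of $m$. Put

$$\Psi(x)=\sigma^2+x+\int_{|y|<1}\min(y^2,x|y|)\,\Pi(dy),\qquad T(x)=\frac{x^2}{\Psi(x)},\qquad x>0.\tag{5}$$

Let $H$ be the inverse function of $T$, and define $\rho_n$ by

$$n\,\rho_n\,H(\rho_n)^2=1.\tag{6}$$

Assume that $\sigma>0$ or $\Pi(\mathbb R)=\infty$. Assume also that the errors are i.i.d. and centered, have finite positive variance, and that errors, design and path are independent. Theorems 9 and 11 give the following for every fixed $k$.

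- The best approximation is a.s. unique. All its split points are a.s. jumps of $m$ if and only if $m$ creeps in neither direction.
- In that case (2) and (3) hold for the least squares estimator, for almost every path, although the jumps of $m$ are dense. This covers all symmetric processes without Gaussian part.
- In general, a split point at a jump is estimated with error $O_{\mathbb P}(1/n)$. At every other split point the error has the exact order $\rho_n$, under the joint law of path and sample.

Up to constants, $\rho_n$ lies between $n^{-1/2}$ and $n^{-1/3}$, and every power in this range occurs. At split points of the second kind we determine the order only, not a limit law.

The proof of Theorem 5 compares the levels belonging to jumps with those belonging to continuity points. Both are controlled by the same persistence probability. This probability is unknown, but eliminating it leaves exactly the integral in the creeping test of Vigon (2002) [22]. A second difficulty is that the levels $\alpha$ depend on the whole path. We treat it with a contact set argument from the theory of viscosity solutions.

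## 2. Argmin-Theorems for integrated Lévy processes

In this section $m$ is an arbitrary real Lévy process with càdlàg paths and $m(0)=0$. We write $L$ for $m$ with its jumps of modulus at least one removed, and $|\cdot|$ for the Lebesgue measure of a set. The random sets of levels below are projections of Borel sets, hence measurable after completion. Constants $C$ may depend on the law of $m$.

Since $\Psi(x)$ increases and $\Psi(x)/x$ does not increase, we have for $\lambda\ge1$

$$\lambda T(x)\le T(\lambda x)\le\lambda^2T(x),\qquad \sqrt\lambda\,H(r)\le H(\lambda r)\le\lambda H(r),\qquad H(r)\ge r.\tag{7}$$

The paths have unbounded variation if and only if $H(r)/r\to\infty$ as $r\to0$. Otherwise $m(t)$ is $dt$ plus the sum of its jumps up to time $t$, and $d$ is called the drift. By Lemma 13 in the appendix there is $C_0\ge1$ with

$$\mathbb E\sup_{t\le r}|L(t)|\le C_0H(r),\qquad r>0.\tag{8}$$

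By the same lemma, $m$ creeps upwards if and only if it has bounded variation and $d>0$, or it has unbounded variation and

$$\int_{(0,1)}T(y)\,\Pi(dy)<\infty.\tag{9}$$

We use the events

$$Q^+(t,\eta,\delta)=\Big\{\int_t^u(L(s)-L(t)+\delta)\,ds\ge0\ \text{ for all }u\in[t,t+\eta]\Big\},$$

$$Q^-(t,\eta,\delta)=\Big\{\int_u^t(L(t-)-L(s)+\delta)\,ds\ge0\ \text{ for all }u\in[t-\eta,t]\Big\}.$$

By time reversal, both have the same probability $p_\eta(\delta)$ for fixed $t$, where $t\ge\eta$ in the second case. This *persistence probability* increases in $\delta$ and decreases in $\eta$.

We first measure the levels that belong to jumps. Let $U_\ell(y_0)$ be the set of all $c$ for which $t\mapsto\int_0^t(L-c)\,ds$ attains its minimum over $[0,\ell]$ at a jump of size at most $y_0$. Put $U_\ell=U_\ell(1)$.

**Proposition 1.** *For $\ell>0$ and $0<y_0\le1$,*

$$\mathbb E|U_\ell(y_0)|=\int_0^\ell\int_{(0,y_0]\cap(0,1)}\int_0^y p_t(z)\,p_{\ell-t}(y-z)\,dz\,\Pi(dy)\,dt.\tag{10}$$

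*In particular, $\int_{(0,1)}y\,p_\ell(y/3)^2\,\Pi(dy)<\infty$.*

*Proof.* A jump of size $y$ at $t\in(0,\ell)$ is minimizing at the level $L(t-)+z$ if and only if $0\le z\le y$ and both $Q^-(t,t,z)$ and $Q^+(t,\ell-t,y-z)$ occur.

The minimal value is concave in $c$, and each minimizing point $t$ provides the supergradient $-t$. So the minimizing point is unique for all but countably many $c$, and the contributions of the jumps add up. Mecke's formula ([12], Theorem 4.1) and the independence of increments give (10).

Finally, $\mathbb E|U_\ell|\le2C_0H(\ell)$ by (8). Restricting (10) to $y/3\le z\le2y/3$ gives the last assertion. ∎

We turn to continuity points. Fix $\eta\in(0,1/2)$. Let $\Gamma$ be the set of continuity points $t\in[2\eta,1]$ of $L$ such that

$$\int_t^u(L(s)-L(t))\,ds\ge0\qquad\text{whenever }|u-t|\le2\eta.\tag{11}$$

The integral is oriented. Comparing both values with the mean of $L$ over $[s,t]$ shows that

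$$s,t\in\Gamma,\quad 0<t-s\le2\eta\quad\Longrightarrow\quad L(s)\le L(t).\tag{12}$$

For $0<r\le\eta/2$ put $\delta=2C_0H(r)$. Then $\mathbb P(\sup_{t\le r}|L(t)|\le\delta)\ge1/2$ by (8). Define stopping times by $s_0=0$ and

$$s_{i+1}=\min\big(s_i+r,\ \inf\{s>s_i:|L(s)-L(s_i)|>\delta\}\big).$$

We call $[s_i,s_{i+1})$ a *block*. Let $\nu_r$ be the number of blocks that meet $\Gamma$.

**Proposition 2.** *There are events $B_i$, determined by the path up to time $s_i$, such that*

$$\sum_i\mathbb P(B_i)\le 8\,p_\eta(6\delta)/r,\tag{13}$$

*and such that $B_i\cap Q^+(s_i,2\eta,\delta)$ occurs whenever the $i$-th block meets $\Gamma$. Consequently $\mathbb E\nu_r\le8\,p_\eta(6\delta)^2/r$.*

*Proof.* Let $B_i$ be the event that $\eta\le s_i\le1$ and

$$\int_u^{s_i}(L(s_i)+\delta-L(s))\,ds\ge-2\delta r\qquad\text{for all }u\in[s_i-\eta,s_i].$$

Suppose that $t\in\Gamma$ lies in the $i$-th block. On this block $|L-L(s_i)|\le\delta$. Hence the last integral is at least

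$$\int_u^{t}(L(t)-L(s))\,ds-\int_{s_i}^{t}(L(t)-L(s))\,ds\ \ge\ 0-2\delta r,$$

and $B_i$ occurs. Moreover, $L(s)-L(s_i)+\delta$ is non-negative on $[s_i,t]$ and is at least $L(s)-L(t)$ afterwards. So $Q^+(s_i,2\eta,\delta)$ occurs by (11).

To prove (13), suppose that $B_i$ occurs and that $|L-L(s_i)|\le\delta$ on $[s_i,s_i+r]$. By the strong Markov property this has probability at least $\mathbb P(B_i)/2$. In this case $s_{i+1}=s_i+r$.

We claim that $Q^-(t,\eta,6\delta)$ then occurs for every $t\in(s_i+r/2,s_i+r)$. Its integrand is at least $4\delta$ on $[s_i,t]$, and this interval contributes at least $2\delta r$. An interval $[u,s_i]$ contributes at least $-2\delta r$, because of $B_i$. This proves the claim.

The intervals of such $t$ lie in different blocks and in $[\eta,2]$. Therefore

$$\frac r2\cdot\frac12\sum_i\mathbb P(B_i)\le\int_\eta^2\mathbb P\big(Q^-(t,\eta,6\delta)\big)\,dt\le2p_\eta(6\delta).$$

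The bound on $\mathbb E\nu_r$ follows from the strong Markov property and $p_{2\eta}(\delta)\le p_\eta(6\delta)$. ∎

For creeping processes we need an upper bound on the persistence probability. It comes from decomposing at the minimizing point, an idea used for integrated random walks by Dembo, Ding and Gao (2013) [6].

**Proposition 3.** *If $m$ creeps upwards, then*

$$p_\ell(\delta)^2\le C\,\frac{T(\delta)}{\delta}\,\frac{H(\ell)}{\ell}\qquad\text{for all }\delta>0,\ 0<\ell\le1.\tag{14}$$

*Proof.* By Lemma 13 there is $b\in(0,1/2]$ with $\mathbb P(L(r)\ge bH(r))\ge b$ for $r\le b$. Put $r=T(3\delta/b)$, so that $bH(r)=3\delta$ and $r\le CT(\delta)$.

If $r>b\ell$, then $\delta\ge b^2H(\ell)/3$ by (7). The right side of (14) is then at least one for a suitable $C$.

Let $r\le b\ell$ and $0<t<\ell-r$. The three events

$$Q^-(t,t,\delta),\qquad\{L(t+r)-L(t)\ge3\delta\},\qquad Q^+(t+r,\ell-t-r,\delta)$$

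are independent, so they occur together with probability at least $b\,p_\ell(\delta)^2$. When they do, all minimizing points on $[0,\ell]$ lie in $[t,t+r]$, for each level $c\in(L(t)+\delta,L(t)+2\delta)$.

These levels lie between the infimum and the supremum of $L$ on $[0,\ell]$. Each of them arises for a set of $t$ of measure at most $r$. Integrating over $t$ and using (8) gives

$$(\ell/2)\,b\,\delta\,p_\ell(\delta)^2\le2C_0H(\ell)\,r.\qquad∎$$

The next result shows that a creeping process can rise while its jumps occupy almost no levels.

**Proposition 4.** *If $m$ creeps upwards, then there is $d_0>0$ with the following property. For all $\ell,\gamma>0$, with positive probability*

$$m=L\ \text{on }[0,\ell],\qquad\sup_{t\le\ell}|L(t)-d_0t|\le\gamma,\qquad|U_\ell|\le\gamma.$$

*Proof.* The first event has positive probability and is independent of $L$, so we consider the other two.

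If the variation is bounded, take $d_0=d$. With positive probability the moduli of the jumps in $[0,\ell]$ sum to at most $\gamma$, and this implies both events.

If the variation is unbounded, take $d_0=1$. By (10) and (14), for $r\le1$ and $y_0<1$,

$$\mathbb E|U_r(y_0)|\le C\int_{(0,y_0]}T\,d\Pi\ \int_0^r\frac{H(r)\,dt}{\sqrt{t(r-t)}}=C\pi H(r)\int_{(0,y_0]}T\,d\Pi.$$

The probability of a jump larger than $y_0$ in $[0,r]$ tends to zero with $r$. By (9), therefore, $|U_r|/H(r)\to0$ in probability.

Let $\beta\in(0,1)$, let $b$ be as in the previous proof, and put $K=2C_0/b$. For small $r$ the event

$$L(r)\ge bH(r),\qquad\sup_{t\le r}|L(t)|\le KH(r),\qquad|U_r|\le\beta bH(r)$$

has positive probability. Choose $h\in[bH(r),KH(r)]$ such that the probability stays positive when we also require $|L(r)-h|\le\beta h$. For small $r$ we have $h>r$. By Lemma 13(4), it stays positive when we further require $|L-L(r)|\le\beta h$ on $[r,h]$.

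Impose this pattern on the increments in $\lceil\ell/h\rceil$ consecutive intervals of length $h$. On each of them $L$ rises by $h$ up to an error $2\beta h$, and it oscillates by at most $4KH(r)$. Hence

$$\sup_{t\le\ell}|L(t)-t|\le2\beta\ell+5KH(r).$$

A point that is minimizing on $[0,\ell]$ is minimizing on every subinterval containing it. So each complete interval contributes at most $3\beta h$ to $|U_\ell|$, and the last one contributes at most its oscillation. Thus $|U_\ell|\le3\beta\ell+4KH(r)$. Choose first $\beta$ and then $r$ small. ∎

We can now prove the dichotomy.

**Theorem 5.** *Let $m$ be any Lévy process. Let $N$ be the set of levels $c$ for which $I_c$ has a local minimizing point $t>0$ at which $m$ is continuous.*

1. *If $m$ does not creep upwards, then $|N|=0$ a.s.*
2. *If $m$ creeps upwards, then $|N|>0$ a.s. For each $\ell>0$ it has positive probability that, for a set of levels of positive measure, the minimum of $I_c$ over $[0,\ell]$ is attained only at continuity points in $(0,\ell)$.*

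*Proof.* (1) At such a point $c=m(t)$. Near $t$ the difference $m-L$ is constant, and it takes only countably many values altogether. By stationarity of the increments it suffices to show that $|L(\Gamma)|=0$ a.s. for each $\eta$.

Suppose that the variation is bounded, so that $d\le0$. Let $L_+(t)$ be the sum of the positive jumps of $L$ up to time $t$. For $s,t$ as in (12),

$$0\le L(t)-L(s)\le L_+(t)-L_+(s).$$

So $L(\Gamma)$ is a finite union of Lipschitz images of subsets of the range of $L_+$. This range is a null set, because $L_+$ increases only by jumps.

Suppose that the variation is unbounded. We claim that, with $\delta=2C_0H(r)$,

$$\liminf_{r\to0}\ \delta\,\mathbb E\nu_r=0.\tag{15}$$

Otherwise Proposition 2 gives $\delta\,p_\eta(6\delta)^2\ge\kappa r$ for some $\kappa>0$ and all small $r$. With $y=18\delta$ and (7), this becomes

$$y\,p_\eta(y/3)^2\ge\kappa'\,T(y)\qquad\text{for all small }y,$$

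where $\kappa'>0$. Proposition 1 then yields (9), so $m$ creeps upwards. This contradiction proves (15). Since $|L(\Gamma)|\le2\delta\nu_r$, the assertion follows.

(2) Apply Proposition 4 with $\gamma=d_0\ell/4$. On its event and for $0<c<3d_0\ell/4$ we have $m(0)<c<m(\ell-)$, so the minimum is not attained at an end point. Among these levels, a set of measure at most $d_0\ell/4$ belongs to jumps. This proves the second statement. The first follows by independence over disjoint time intervals. ∎

The same blocks describe the shape of the minimum at a continuity point. For most levels, the slope of the integral at distance $r$ is of order $H(r)$.

**Theorem 6.** *Let $m$ creep upwards and fix $\eta$. Define*

$$\Gamma'(r,\theta)=\Big\{t\in\Gamma:\int_t^u(L(s)-L(t))\,ds<\tfrac12\theta H(r)|u-t|\ \text{ for some }u\text{ with }2r\le|u-t|\le\eta\Big\},$$

$$\Gamma''(r,K)=\Big\{t\in\Gamma:\sup_{t\le s\le t+r}L(s)-L(t)>KH(r)\Big\}.$$

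*There is $C$, depending on $\eta$, such that for all $0<r\le\eta/2$ and $\theta,K>0$,*

$$\mathbb E|L(\Gamma'(r,\theta))|\le C\theta,\qquad\mathbb E|L(\Gamma''(r,K))|\le CK^{-1/2}.$$

*Proof.* Let $\Gamma_i$ be the part of $\Gamma$ in the $i$-th block. Suppose that $t\in\Gamma_i$ and $L(t)<\sup L(\Gamma_i)-\theta H(r)$. By (12) there is $t'\in\Gamma_i$ with $t'>t$ and $L(t')\ge L(t)+\theta H(r)$. For $t+2r\le u\le t+\eta$, applying (11) at $t$ and at $t'$ gives

$$\int_t^u(L(s)-L(t))\,ds\ge(L(t')-L(t))(u-t')\ge\tfrac12\theta H(r)(u-t).$$

The same argument works to the left of $t$ if $L(t)>\inf L(\Gamma_i)+\theta H(r)$. Hence $|L(\Gamma')|\le2\theta H(r)\nu_r$. Propositions 2 and 3 give $\mathbb E\nu_r\le C/H(r)$, which proves the first bound.

For the second bound put

$$q(x)=\mathbb P\Big(\int_0^u(L(s)+x)\,ds\ge-2rx\ \text{ for all }u\le\eta\Big),\qquad x\ge\delta.$$

If $|L|\le\delta$ on $[0,r]$ and $L(r+\cdot)-L(r)$ satisfies the condition in $q(x)$, then $Q^+(0,\eta,3x)$ occurs. Together with (14) and (7) this gives

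$$q(x)\le2p_\eta(3x)\le C(r/\delta)^{1/2}(x/\delta)^{1/2}.$$

Let $\zeta=\delta+\sup_{s\le2r}L(s)$. Then $\mathbb E\zeta\le2\delta$ by (8). On $Q^+(0,2\eta,\delta)$, the process $L(2r+\cdot)-L(2r)$ satisfies the condition in $q(\zeta)$. Since this process is independent of $\zeta$,

$$\mathbb P\big(Q^+(0,2\eta,\delta),\ \zeta>KH(r)\big)\le C(r/\delta)^{1/2}\,\mathbb E\big[(\zeta/\delta)^{1/2};\,\zeta>KH(r)\big]\le C(r/\delta)^{1/2}K^{-1/2}.$$

If the $i$-th block meets $\Gamma''$, then $B_i$ occurs and the path restarted at $s_i$ satisfies the event on the left. By (13) and (14), $\sum_i\mathbb P(B_i)\le C(r\delta)^{-1/2}$. So the expected number of such blocks is at most $CK^{-1/2}/\delta$. Each of them carries levels of measure at most $2\delta$. ∎

Theorem 5 has a direct consequence for the Burgers equation $\partial_tu+u\,\partial_xu=0$. Let the initial velocity $u_0$ be a two-sided Lévy process with finite mean $\mu=\mathbb Eu_0(1)$, and let $t>0$ satisfy $1+t\mu>0$. The Hopf–Lax solution is $u(x,t)=(x-a(x,t))/t$, where $a(x,t)$ is the largest minimizing point of

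$$a\mapsto\int_0^a\big(u_0(s)+(s-x)/t\big)\,ds.$$

We say that $x$ lies in a *rarefaction fan* if $u_0$ jumps at $a(x,t)$.

**Corollary 7.** *In this setting, the rarefaction fans at time $t$ a.s. cover Lebesgue almost all of $\mathbb R$ if and only if $m(s)=u_0(s)+s/t$ does not creep upwards.*

*Proof.* The point $a(x,t)$ minimizes $I_{x/t}$. So Theorem 5(1), applied on all half-lines $(-i,\infty)$, gives sufficiency.

Suppose that $m$ creeps upwards. Since $\mathbb Em(1)>0$, the means of $m$ over $[0,u]$, $u>0$, are a.s. bounded below. Hence there is $K$, not depending on $\ell$, such that the following has positive probability: all means over $[-u,0]$ are at most $K$, and all means over $[\ell,\ell+u]$ are at least $m(\ell)-K$.

Intersect this with the independent event of Proposition 4, for $\gamma=1$ and $d_0\ell>2K+2$. All levels in $(K,d_0\ell-1-K)$ then have their minimizing points in $[0,\ell]$. This interval is longer than $|U_\ell|$. ∎

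## 3. Application

We return to (1), under the following assumptions.

- **(A1)** $m$ is a Lévy process with $\sigma>0$ or $\Pi(\mathbb R)=\infty$.
- **(A2)** $Y_i=m(X_i)+\epsilon_i$. The $X_i$ are uniform on $[0,1]$. The $\epsilon_i$ are identically distributed and centered, with variance in $(0,\infty)$. The path $m$ and all $X_i$ and $\epsilon_i$ are independent.

Some condition like (A1) is needed, because a compound Poisson path may have fewer than $k$ jumps. The estimator $(\tau_n,\alpha_n)$ is any measurable minimizer of $S_n$, and $\mathbb P$ is the joint law of path and sample.

By Lemma 15, the minimizer $(\tau,\alpha)$ of $S$ is a.s. unique, with $0<\tau_1<\dots<\tau_k<1$ and $\alpha_j\ne\alpha_{j+1}$. Put

$$c_j=\tfrac12(\alpha_j+\alpha_{j+1}),\qquad e_j=\operatorname{sign}(\alpha_{j+1}-\alpha_j),\qquad\Phi_j(t)=e_j\int_{\tau_j}^t(m-c_j)\,ds.$$

A *frame* $J$ consists of disjoint compact intervals $J_1<\dots<J_k$ in $(0,1)$ with rational end points. Let $E_J$ be the event that each $\tau_j$ is interior to $J_j$. These countably many events cover almost all paths. On $E_J$, for $t\in\prod_jJ_j$,

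$$S(t,a)=S(\tau,a)+\sum_{j=1}^k2(a_{j+1}-a_j)\int_{\tau_j}^{t_j}\Big(m-\frac{a_j+a_{j+1}}2\Big)ds.\tag{16}$$

In particular, $\Phi_j\ge0$ on $J_j$.

The frame leaves $k+1$ gaps in $[0,1]$. Let $\Delta$ be the vector of increments of $m$ across these gaps. Let $\mathcal O$ be the $\sigma$-algebra generated by $\Delta$ and the path on $\bigcup_jJ_j$.

Section 2 concerns Lebesgue-typical levels, whereas $c_j$ is a function of the path. The next result closes this gap. Its analytic core is the contact set argument behind Jensen's lemma, see Crandall, Ishii and Lions (1992) [4], Lemma A.3.

**Proposition 8.** *Assume (A1) and fix a frame $J$.*

1. *There is a non-decreasing random function $\omega\le1$, depending only on $\Delta$, with $\omega(0+)=\omega(0)=0$ a.s., such that for every $\mathcal O$-measurable random set $B\subseteq\mathbb R^{k+1}$,*

$$\mathbb P(E_J,\ \alpha\in B\mid\mathcal O)\le\omega(|B|).\tag{17}$$

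2. *Almost surely on $E_J$ there is $\kappa>0$ such that, near $(\tau,\alpha)$,*

$$S(t,a)-S(\tau,\alpha)\ge\kappa\big(\|t-\tau\|^2+\|a-\alpha\|^2\big).\tag{18}$$

*Proof.* (1) Let $v_i$ be the integral of $m$ over the $i$-th gap. By Lemma 14 and the independence of increments, the conditional law of $v$ given $\mathcal O$ is a translate of an absolutely continuous law that depends only on $\Delta$. Let $\omega(x)$ be the supremum of its mass over sets of measure at most $x$.

For $t\in\prod_jJ_j$ we have $S(t,a)=\int_0^1m^2+R(t,a)-2\,a\cdot v$, where

$$R(t,a)=\int_0^1g_{(t,a)}^2-2\int_{\bigcup_jJ_j}m\,g_{(t,a)}.$$

The function $R$ is $\mathcal O$-measurable. Fix it, and define the finite concave function

$$\varphi(v)=\min_{t\in\prod_jJ_j,\ a\in\mathbb R^{k+1}}\big(R(t,a)-2\,a\cdot v\big).$$

Suppose that $(t,a)$ attains this minimum. The function $R(t,\cdot)$ is quadratic with Hessian at most twice the identity. Hence, for every $z$,

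$$R(t,a+z)-2(a+z)\cdot v\le\varphi(v)+\|z\|^2.$$

Taking $z=v'-v$ gives

$$\varphi(v')\le\varphi(v)-2\,a\cdot(v'-v)-\|v'-v\|^2.$$

Let $a'$ be optimal for $v'$. Adding the same inequality with the roles exchanged yields $\|v'-v\|^2\le(a'-a)\cdot(v'-v)$, and therefore

$$\|v'-v\|\le\|a'-a\|.$$

So the set of those $v$ that have an optimal $a$ in $B$ is a $1$-Lipschitz image of a subset of $B$. Its measure is at most $|B|$. On $E_J$ the vector $\alpha$ is optimal for the actual $v$, and (17) follows.

(2) By Alexandrov's theorem ([4], Theorem A.2), $\varphi$ has a second order expansion at almost every point, hence a.s. at the actual $v$. So $\varphi(v+z)\ge\varphi(v)-2\,\alpha\cdot z-K\|z\|^2$ for some $K>0$ and all small $z$. Take $z=(a-\alpha)/K$ in the inequality $R(t,a)-2\,a\cdot v\ge\varphi(v+z)+2\,a\cdot z$. For $a$ near $\alpha$ this gives

$$S(t,a)-S(\tau,\alpha)\ge\|a-\alpha\|^2/K.\tag{19}$$

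Next let $e_j=1$, and let $\xi(c)$ be the largest minimizing point of $I_c$ on $J_j$. This function is non-decreasing and $\mathcal O$-measurable. By Lebesgue's theorem and (17), it is a.s. differentiable at $c_j$. Hence $\xi(c_j)=\tau_j$, and $|\xi(c)-\tau_j|\le K'|c-c_j|$ for some $K'>0$ and all $c$.

For $u\in J_j$ put $c=c_j+(u-\tau_j)/(2K')$. Splitting the integral at $\xi(c)$ gives

$$\Phi_j(u)\ge(c-c_j)(u-\xi(c))\ge(u-\tau_j)^2/(4K').$$

For $e_j=-1$ use $-m$. By (16) we obtain, for some $\kappa'>0$ and $a$ near $\alpha$,

$$S(t,a)-S(\tau,\alpha)\ge\kappa'\|t-\tau\|^2-C\|a-\alpha\|\,\|t-\tau\|.$$

Adding a small multiple of this to (19) proves (18). ∎

Let $u_j$ be the left end point of $J_j$. We shall use (17) in the following form.

> **(AC)** Restricted to $E_J$, the joint law of the path $m-m(u_j)$ on $J_j$ and the level $c_j-m(u_j)$ is absolutely continuous with respect to the product of the law of this path and Lebesgue measure.

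Call $\tau_j$ a *jump split* if $e_jm(\tau_j-)<e_jc_j<e_jm(\tau_j)$. Call it a *continuous split* if $m$ is continuous at $\tau_j$. It is *upward* or *downward* according to the sign $e_j$.

**Theorem 9.** *Assume (A1), and let $k\in\mathbb N$.*

1. *Almost surely, each $\tau_j$ is a jump split or a continuous split.*
2. *If $m$ does not creep upwards, then a.s. every upward split is a jump split.*
3. *If $m$ creeps upwards, then with positive probability all $k$ splits are upward and continuous.*

*Statements 2 and 3 also hold with the directions reversed.*

*Proof.* We work on $E_J$. Since $\Phi_j\ge0$, we have $e_jm(\tau_j-)\le e_jc_j\le e_jm(\tau_j)$. The one-sided limits of $m$ at its jumps in $J_j$ form a countable set, which $c_j$ avoids by (AC). This proves (1). Statement (2) follows in the same way from (AC) and Theorem 5(1).

For (3), take $d_0$ from Proposition 4. For the function $s\mapsto d_0s$, cells of lengths $l_i$ give the minimal error $d_0^2\sum_il_i^3/12$. This is smallest only for equal cells.

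Fix a frame such that $j/(k+1)$ is interior to $J_j$. By continuity and compactness there is $\gamma_0>0$ with the following property. If $\sup_{s\le1}|m(s)-d_0s|\le(2k+1)\gamma_0$, then $E_J$ occurs, all splits are upward, and $\alpha$ lies in a fixed cube.

Let $V_j$ be the set of levels $c$ for which $I_c$ attains its minimum over $J_j$ at a jump. For $0<\gamma\le\gamma_0$ consider two events:

- $A_0$: in each gap, the increments of $m$ from the left end point stay within $\gamma_0$ of those of $d_0s$.
- $A_\gamma$: in each $J_j$ they stay within $\gamma$, and $|V_j|\le\gamma$.

Both have positive probability by Proposition 4. The event $A_\gamma$ belongs to $\mathcal O$ and is independent of $A_0$ and of $\Delta$.

Let $B$ be the set of those $a$ in the cube with $(a_j+a_{j+1})/2\in V_j$ for some $j$. On $A_\gamma$ we have $|B|\le C\gamma$. On $A_0\cap A_\gamma\cap\{\alpha\notin B\}$, all splits are upward and continuous. By (17), this event has probability at least

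$$\mathbb P(A_\gamma)\big(\mathbb P(A_0)-\mathbb E\,\omega(C\gamma)\big),$$

which is positive for small $\gamma$. For the reversed statements replace $m$ by $-m$. ∎

**Remark 10.** If $m$ has unbounded variation, Theorem 9(2) remains true for the regression function $m+f$ with a Lipschitz trend $f$, and for a design with a positive Lipschitz density $q$ on $[0,1]$.

To see this, let $t$ be a continuity point with $\int_t^u(m+f-c)\,q\,ds\ge0$ for $u$ near $t$. Replacing $q(s)$ by $q(t)$ changes the integral by $o((u-t)^2)$. So for any $K$ larger than the Lipschitz constant of $f$, the point $t$ satisfies (11) for the process $m(s)+Ks$ and some $\eta$. By (9) this process does not creep upwards either. On each of its blocks, $L+f$ oscillates by at most $C\delta$, because $r\le\delta$. Hence (15) again shows that the levels $c$ form a null set. The proofs of (17) and of Lemmas 14 and 15 are unchanged when $ds$ is replaced by $q(s)\,ds$.

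We now turn to the estimator. Given a path with only jump splits, define the following independent objects.

- $W_i$ is centered normal with variance $\operatorname{Var}(Y\mid m,\ \tau_{i-1}<X\le\tau_i)/(\tau_i-\tau_{i-1})$, for $1\le i\le k+1$.
- $Z^{(j)}$ is a càdlàg two-sided compound Poisson process with unit rate and $Z^{(j)}(0)=0$. Moving away from the origin, its steps are distributed as $e_j(m(\tau_j)+\epsilon-c_j)$ on the right and as $e_j(c_j-m(\tau_j-)-\epsilon)$ on the left.

**Theorem 11.** *Assume (A1) and (A2), and let $\rho_n$ be given by (6).*

1. *For almost every path and each of its jump splits, $n(\tau_{n,j}-\tau_j)$ is stochastically bounded under $\mathbb P(\cdot\mid m)$.*
2. *For each $j$,*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb P\big(\tau_j\text{ is a continuous split},\ |\tau_{n,j}-\tau_j|\notin[\rho_n/K,\,K\rho_n]\big)=0.$$

3. *For almost every path with only jump splits, (2) and (3) hold under $\mathbb P(\cdot\mid m)$, with $\xi_{n,j}=n(\tau_{n,j}-\tau_j)$, $W_n=\sqrt n(\alpha_n-\alpha)$ and the limits just defined.*

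*Proof.* We first argue conditionally on a path in $E_J$. By Lemma 16 the estimator is consistent and $\|\alpha_n-\alpha\|=O_{\mathbb P}(n^{-1/3})$. Put

$$c_{n,j}=\tfrac12(\alpha_{n,j}+\alpha_{n,j+1}),\qquad\chi_{ij}(t)=\mathbf 1_{X_i\le t}-\mathbf 1_{X_i\le\tau_j}.$$

By the empirical version of (16), with probability tending to one $\tau_{n,j}$ minimizes over $J_j$ the function

$$Z_{n,j}(t)=\frac{e_j}n\sum_i(Y_i-c_{n,j})\chi_{ij}(t)=\Phi_j(t)-e_j(c_{n,j}-c_j)(t-\tau_j)+R_n(t).\tag{20}$$

The second equality defines $R_n$. Note that $Z_{n,j}(\tau_j)=0$. By Lemma 16, uniformly in $r>0$,

$$\sup_{|t-\tau_j|\le r}|R_n(t)|=O_{\mathbb P}\big(\sqrt{r/n}\big),\qquad\sup_{|t-\tau_j|\ge r}\frac{|R_n(t)|}{|t-\tau_j|}=O_{\mathbb P}\big((nr)^{-1/2}\big).\tag{21}$$

By dominated convergence, these conditional bounds also hold unconditionally.

(1) At a jump split, $\Phi_j(t)\ge\kappa|t-\tau_j|$ near $\tau_j$ for some $\kappa>0$. Combine this with $Z_{n,j}(\tau_{n,j})\le0$ and the second bound in (21) for $r=K/n$, and let $K\to\infty$.

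(2) By symmetry we consider an upward split. By Theorem 9 we may assume that $m$ creeps upwards. Let $E$ be the part of $E_J$ on which $\tau_j$ is upward and continuous, $\tau_j$ has distance at least $2\eta$ from the end points of $J_j$, and $J_j$ contains no jump of modulus at least one. Countably many such events cover all cases, so it suffices to argue on $E$.

On $E$, the point $\tau_j-u_j$ belongs to the set $\Gamma$ of the path restarted at $u_j$. Its level is $c_j-m(u_j)$. Whether it belongs to $\Gamma'$ or $\Gamma''$ depends only on the path in $J_j$. A finite absolutely continuous measure is uniformly small on small sets. So Theorem 6 and (AC) give, uniformly in $0<r\le\eta/2$,

$$\lim_{\theta\to0}\mathbb P\big(E,\ \tau_j-u_j\in\Gamma'(r,\theta)\big)=0,\qquad\lim_{K\to\infty}\mathbb P\big(E,\ \tau_j-u_j\in\Gamma''(r,K)\big)=0.\tag{22}$$

Put $h_n=H(\rho_n)=(n\rho_n)^{-1/2}$. By (7),

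$$n^{-1/2}/H(1)\le\rho_n\le n^{-1/3}\le h_n.$$

In particular $c_{n,j}-c_j=O_{\mathbb P}(h_n)$.

*Upper bound.* Use (22) with $r=K\rho_n$ and $\theta=K^{-1/4}$. Outside an event whose probability tends to zero as $K\to\infty$,

$$\Phi_j(t)\ge\tfrac12K^{1/4}h_n|t-\tau_j|\qquad\text{for }2K\rho_n\le|t-\tau_j|\le\eta.$$

If $\tau_{n,j}$ lies in this range, then $Z_{n,j}(\tau_{n,j})\le0$, (20) and (21) imply

$$\tfrac12K^{1/4}h_n\le|c_{n,j}-c_j|+\sup_{|t-\tau_j|\ge\rho_n}\frac{|R_n(t)|}{|t-\tau_j|}=O_{\mathbb P}(h_n).$$

Together with consistency, this proves the upper bound.

*Lower bound.* By (22) with $r=\rho_n$, the supremum of $m-c_j$ over $[\tau_j,\tau_j+\rho_n]$ is $O_{\mathbb P}(h_n)$ on $E$. Put

$$M_n(s)=(n\rho_n)^{-1/2}\sum_i\epsilon_i\,\chi_{ij}(\tau_j+s\rho_n),\qquad0\le s\le1.$$

Let $\beta\in(0,1)$. The number of $X_i$ in $(\tau_j,\tau_j+\beta\rho_n]$ has conditional mean $\beta n\rho_n$. Therefore

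$$\min_{0\le s\le\beta}\frac{Z_{n,j}(\tau_j+s\rho_n)}{\rho_nh_n}\le\min_{0\le s\le\beta}M_n(s)+\beta\,O_{\mathbb P}(1).$$

On the other hand, $\Phi_j\ge0$, (20) and (21) give

$$\min_{|s|\le\beta^2}\frac{Z_{n,j}(\tau_j+s\rho_n)}{\rho_nh_n}\ge-\beta\,O_{\mathbb P}(1).$$

Both $O_{\mathbb P}(1)$ terms are uniform in $\beta$. So $|\tau_{n,j}-\tau_j|\le\beta^2\rho_n$ forces $\min_{s\le\beta}M_n(s)\ge-\beta\,O_{\mathbb P}(1)$.

Since $n\rho_n\to\infty$, Lindeberg's theorem shows that, given $m$, the finite-dimensional distributions of $M_n$ converge to those of a Brownian motion with variance parameter $\operatorname{Var}\epsilon$. By the reflection principle, for every $K$,

$$\limsup_n\mathbb P\Big(\min_{s\le\beta}M_n(s)\ge-K\beta\Big)\le K\sqrt{\beta/\operatorname{Var}\epsilon}.$$

Letting $\beta\to0$ and then $K\to\infty$ proves the lower bound.

(3) Condition on $m$. The point processes $\{(n(X_i-\tau_j),\epsilon_i):i\le n\}$, $1\le j\le k$, converge jointly to independent marked Poisson processes of unit rate.

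Put $Z_n^{(j)}(s)=nZ_{n,j}(\tau_j+s/n)$, extended by constants beyond the end points of $J_j$. The path $m$ has one-sided limits at $\tau_j$, and $c_{n,j}\to c_j$. So on compact sets the jump times and jump sizes of $Z_n^{(j)}$ converge jointly to those of $Z^{(j)}$. This gives convergence in $D(\mathbb R)^k$.

By (1), only $O_{\mathbb P}(1)$ observations are assigned to different cells by $\tau_n$ and $\tau$. Hence

$$\sqrt n(\alpha_{n,l}-\alpha_l)=\frac1{\sqrt n\,(\tau_l-\tau_{l-1})}\sum_i(Y_i-\alpha_l)\mathbf 1_{\tau_{l-1}<X_i\le\tau_l}+o_{\mathbb P}(1).$$

For fixed $K$, condition on the observations within $K/n$ of a split point. They contribute $o_{\mathbb P}(1)$ to the right side, and the central limit theorem applies to the remaining ones. So $W_n$ converges jointly with the $Z_n^{(j)}$ to the independent vector $W$. Theorem 3 of [7], as stated in the introduction, finishes the proof. ∎

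Since $n\rho_n\to\infty$, Theorems 9 and 11 combine to the following characterization.

**Corollary 12.** *Under (A1) and (A2), and for each $k\in\mathbb N$, the following are equivalent.*

1. *$m$ creeps neither upwards nor downwards.*
2. *Almost surely, $m$ jumps at all split points of its best approximation with $k$ splits.*
3. *$n(\tau_n-\tau)$ is stochastically bounded.*

Evaluating (6) and (9) gives the following examples, all under (A1).

| Process | Continuous splits occur | Error at continuous splits |
|---|---|---|
| symmetric, $\sigma=0$ | never | – |
| strictly stable with jumps of both signs | never | – |
| bounded variation, $d=0$ | never | – |
| bounded variation, $d\ne0$ | in the direction of $d$ | $n^{-1/3}$ |
| stable of index $\beta\in(1,2)$, no positive jumps | upwards | $n^{-\beta/(\beta+2)}$ |
| $\sigma>0$, arbitrary $\Pi$ | in both directions | $n^{-1/2}$ |

In the fifth case every upward split is continuous and every downward split is a jump split. The two rates can thus appear side by side in one fit. Adding positive stable jumps of the same index, with any positive intensity, turns all splits into jump splits.

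## Appendix A

We collect here the auxiliary results used above.

**Lemma 13.** *Let $m$ be a Lévy process.*

1. *Inequality (8) holds.*
2. *$m$ creeps upwards if and only if it has bounded variation and $d>0$, or it has unbounded variation and (9) holds.*
3. *If $m$ creeps upwards, there is $b\in(0,1/2]$ with $\mathbb P(L(r)\ge bH(r))\ge b$ for $0<r\le b$.*
4. *If $m$ has unbounded variation, then $\mathbb P(\sup_{t\le\ell}|L(t)|\le\gamma)>0$ for all $\ell,\gamma>0$.*

*Proof.* (1) Put $x=H(r)$, so that $r\Psi(x)=x^2$. The Gaussian part and the compensated jumps of modulus at most $x$ form a martingale with variance at most $x^2$ at time $r$. The other compensated jumps have expected total variation at most $2r\Psi(x)/x=2x$. The linear part is at most $Cr\le Cx$. Doob's inequality finishes the proof.

(2) We use the theorem of Millar (1973) [13] and Vigon [22], see Kyprianou (2014) [10], Theorem 7.11. It says that $m$ creeps upwards in exactly three cases: the variation is bounded and $d>0$; or $\sigma>0$; or the variation is unbounded, $\sigma=0$ and

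$$\int_0^1\frac{x\,\Pi((x,\infty))}{\int_0^x\int_y^1\Pi((-1,-u])\,du\,dy}\,dx<\infty.\tag{23}$$

Let the variation be unbounded. Write $\Psi_+$ and $\Psi_-$ for the parts of the integral in (5) over $(0,1)$ and $(-1,0)$. For $y>0$, the ratio $\min(y^2,xy)/\Psi(x)$ is at most $T(y)$ and tends to zero as $x\to0$. By dominated convergence, (9) implies

$$x+\Psi_+(x)=o(\Psi(x)),\qquad x\to0.\tag{24}$$

If $\sigma>0$, then (9) holds because $T(y)\le y^2/\sigma^2$.

Let $\sigma=0$. By Fubini's theorem, the denominator in (23) lies between $\Psi_-(x)/2$ and $\Psi_-(x)$. By monotonicity, $\int_0^yx/\Psi_-(x)\,dx$ lies between $y^2/(2\Psi_-(y))$ and $y^2/\Psi_-(y)$. So (23) is equivalent to

$$\int_{(0,1)}\frac{y^2}{\Psi_-(y)}\,\Pi(dy)<\infty.$$

This implies (9), since $\Psi\ge\Psi_-$. Conversely, (9) implies it, since then $\Psi_-(x)/\Psi(x)\to1$ by (24).

(3) Under bounded variation, $L(r)/r\to d>0$ a.s. ([15], Theorem 43.20), and $H(r)\le Cr$.

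Under unbounded variation, put $x=H(r)$. Let $L_0$ consist of the Gaussian part and the compensated negative jumps of $L$. By (24) and the estimates in (1), $\mathbb E|L(r)-L_0(r)|=o(x)$.

For $z\ge0$, the function $e^{-z}-1+z$ is comparable to $\min(z^2,z)$. So the Lévy–Khintchine formula and (24) give constants $\kappa,C>0$ with

$$\mathbb Ee^{L_0(r)/x}\ge e^{\kappa},\qquad\mathbb Ee^{2L_0(r)/x}\le C$$

for small $r$. By the Paley–Zygmund inequality, $\mathbb P(L_0(r)\ge\kappa x/2)$ is bounded away from zero.

(4) By Rogozin's theorem ([15], Theorem 47.1), $L$ takes both signs immediately. Hence there are deterministic times $t_+,t_->0$ for which the two events

$$\Big\{\pm L(t_\pm)>0,\ \sup_{t\le t_\pm}|L(t)|\le\gamma/2\Big\}$$

have positive probability. Concatenate such pieces, each time choosing the sign that points towards zero. The path stays in $[-\gamma,\gamma]$, and a bounded number of pieces covers $[0,\ell]$. ∎

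The next proof varies the jump times, a classical device for obtaining densities, see Davydov, Lifshits and Smorodina (1998) [5].

**Lemma 14.** *Under (A1), the conditional law of $\int_0^\ell m\,ds$ given $m(\ell)$ is a.s. absolutely continuous, for each $\ell>0$.*

*Proof.* If $\sigma>0$, the integral of the Brownian bridge is a non-degenerate normal summand. It is independent of $m(\ell)$ and of the remaining summand.

Otherwise, fix $y>0$ and condition on everything except the times $U_i$ of the jumps $y_i$ with $|y_i|>y$. This determines $m(\ell)$. The $U_i$ are independent and uniform on $[0,\ell]$, and the integral equals a constant plus $\sum_iy_i(\ell-U_i)$. It has a density if there is at least one such jump. The probability of this tends to one as $y\to0$. ∎

**Lemma 15.** *Under (A1), $S$ a.s. has exactly one minimizer. It satisfies $0<\tau_1<\dots<\tau_k<1$ and $\alpha_j\ne\alpha_{j+1}$ for all $j$.*

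*Proof.* The levels may be restricted to a bounded interval, so a minimizer exists by compactness. Almost surely $m$ is not constant on any interval. A suitable additional split therefore always reduces the error, and every best approximation has $k$ proper steps.

Two different best approximations take different constant values on some open interval $I$ with rational end points. Consider all step functions $g$ with at most $k$ splits that have a constant value $g_I$ on $I$. The infimum over these $g$ of

$$\int_0^1g^2-2\int_{[0,1]\setminus I}m\,g-2g_Iv$$

is a concave function of $v$, determined by the path outside $I$. At $v=\int_Im$ it would have two supergradients. There are only countably many such points, so this has probability zero by Lemma 14. ∎

**Lemma 16.** *Assume (A1) and (A2). For almost every path, the following hold conditionally on $m$.*

1. *$(\tau_n,\alpha_n)\to(\tau,\alpha)$ a.s.*
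2. *The bounds (21) hold.*
3. *$\|\tau_n-\tau\|+\|\alpha_n-\alpha\|=O_{\mathbb P}(n^{-1/3})$.*

*Proof.* (1) For $l=0,1,2$ and an interval $I$, put $P_n^l(I)=n^{-1}\sum_iY_i^l\mathbf 1_{X_i\in I}$. These converge a.s. to their means, uniformly in $I$. With $0/0=0$,

$$\min_aS_n(t,a)=P_n^2([0,1])-\sum_{\text{cells }I}\frac{P_n^1(I)^2}{P_n^0(I)}.$$

Each term of the sum is at most $P_n^2(I)$, whose limit is at most $C|I|$. So short cells are uniformly negligible, and $\min_aS_n(t,a)$ converges uniformly to $\min_aS(t,a)+\operatorname{Var}\epsilon$. This limit is continuous and has the unique minimizing point $\tau$. Hence $\tau_n\to\tau$, and the cell means $\alpha_n$ converge to $\alpha$.

(2) For $l=0,1$, symmetrization and Doob's inequality give

$$\mathbb E\sup_{|t-\tau_j|\le r}\Big|\frac1n\sum_i\big(Y_i^l\chi_{ij}(t)-\mathbb E\,Y_i^l\chi_{ij}(t)\big)\Big|\le C\sqrt{r/n}.\tag{25}$$

The remainder $R_n$ is a linear combination of these two processes with stochastically bounded coefficients. This proves the first bound in (21). The second follows by summing (25) over the ranges $2^ir\le|t-\tau_j|\le2^{i+1}r$.

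(3) Apply (16) to $S_n-S$. The difference $(S_n-S)(\tau,a)-(S_n-S)(\tau,\alpha)$ is a quadratic polynomial in $a-\alpha$ without constant term. Its coefficients have mean absolute value $O(n^{-1/2})$. The other terms are covered by (25). Hence, for small $r$,

$$\mathbb E\sup_{\|(t,a)-(\tau,\alpha)\|\le r}\big|(S_n-S)(t,a)-(S_n-S)(\tau,\alpha)\big|\le C\sqrt{r/n}.$$

By Theorem 3.2.5 of van der Vaart and Wellner (1996) [21], this bound, the quadratic growth (18) and consistency imply the rate $n^{-1/3}$. ∎
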